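# Multilevel Coarsening of Planar Graphs with a Level-Independent Loss in Edge-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Karypis and Kumar estimated, under modeling assumptions, that each level of coarsening multiplies the edge-cut of a good bisection of a 2D mesh by about 1.18 for random matching and 1.11 for heavy-edge matching. We prove that with a different choice of matchings the loss does not accumulate. For every connected planar graph of bounded degree with positive integer edge weights, we compute in polynomial time a sequence of $O(\log n)$ matchings that contracts it to one vertex. At each level, every multinode is at most a constant times the average size. Moreover, every partition of the original graph can be rounded to that level at the cost of one absolute constant factor in edge-cut. A rounded minimum bisection stays nearly balanced while the number of coarse vertices exceeds a constant multiple of its edge-cut. No scheme based on edge contraction can extend this range by more than a constant factor. The constants are very large. For 3D meshes we prove a weaker existence result.

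**Keywords:** Multilevel Partitioning Methods, Planar Graphs, Well-Linked Sets.

## 1 Introduction

Distributing a finite element computation among processors, or ordering a sparse matrix by nested dissection, requires dividing a graph into parts of similar size with few edges between them. Multilevel algorithms [3, 14] do this by contracting matchings until the graph is small, partitioning the small graph, and carrying the partition back. They can succeed without extensive refinement only if the small graph still has a good partition.

Karypis and Kumar [15] studied how the edge-cut $C_i$ of a good bisection of the $i$th coarse graph $G_i=(V_i,E_i)$ compares with $C_0$. They assumed that $C_i$ is proportional to the product of the separator size, the average degree and the average edge weight of $G_i$, and their Theorem 1 derives a recurrence from this. For triangular meshes it gives $C_i\propto1.18^iC_0$ under random matching (RM). With an experimentally measured parameter, it gives $C_i\propto1.11^iC_0$ under heavy-edge matching (HEM). In terms of the reduction in size, these losses are about $(n/|V_i|)^{0.24}$ and $(n/|V_i|)^{0.15}$. Their bound for projected vertex separators also grows exponentially, as $1.06^i$.

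We replace these growing factors by constants, and we need no assumption on the coarse graphs. Let $G_0$ be a connected planar graph with $n$ vertices, maximum degree $\Delta$ and positive integer edge weights. Theorem 1 constructs one deterministic sequence of $O(\Delta\log n)$ matchings, ending in a single vertex, in which the multinodes of $G_i$ have $O(\Delta n/|V_i|)$ vertices. Every partition of $G_0$, into any number of parts, can be rounded to every level by moving only vertices of the multinodes that it divides. The edge-cut grows by an absolute constant factor. In particular, if $C_0$ is the minimum edge-cut of a bisection, then $G_i$ has a bisection with imbalance at most $\varepsilon n$ and edge-cut

$$C_i\le K\,C_0\qquad\text{whenever}\qquad |V_i|\ge c\,\Delta C_0/\varepsilon ,$$

where $K$ and $c$ are absolute constants. Theorem 2 shows that a condition of the form $|V_i|=\Omega(C_0)$ is unavoidable. For unit weights and bounded degree, Theorem 4 replaces the factor $1.06^i$ by a constant.

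These results concern a new matching rule and give no guarantee for RM or HEM. The rule needs a global polynomial-time computation, and the constants we prove are far too large for practice. For 3D meshes we obtain the constant 6, but only as an existence result, and with a much smaller reduction in size.

Section 2 describes the scheme and the related work. Section 3 contains the proofs for edge-cuts and vertex separators, and Section 4 lists what remains open.

## 2 Multilevel Graph Bisection

We use the three phases of [15], and change only the first.

**Coarsening Phase** The graph $G_{i+1}$ results from contracting a matching of $G_i$ and adding the weights of parallel edges. The matching need not be maximal. We identify a vertex of $G_i$ with the set of original vertices in it, and call this set a ***multinode*** even if it has one element.

Our scheme, ***guided heavy-edge matching***, first divides $G_0$ recursively, splitting each set into a bounded number of connected subsets. This produces a ***guide tree***. The scheme then works upward through the tree. At each step it contracts the heaviest coarse edge inside each of the sets currently being assembled.

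**Initial Partitioning Phase** A bisection of a coarse graph is chosen. As in [15], the question is how good this bisection can be, rather than how it is found.

**Uncoarsening Phase** Each original vertex is assigned to the part that contains its multinode. Our bounds use no refinement.

### 2.1 Comparison with Other Coarsening and Decomposition Schemes

Teng [24] gave a multilevel method for well-shaped meshes whose guarantee is a worst-case separator bound. Loukas [19] bounded the effect of coarsening on eigenvalues, and through them on conductance. Gottesbüren et al. [12] bounded the size reduction and running time of a practical scheme. These results do not compare each cut with a coarse counterpart within a constant factor.

The closest work is that of Chuzhoy [6], who uses the well-linked sets of Räcke [22] and of Chekuri, Khanna and Shepherd [4]. She shows that contracting such sets costs a constant factor in every cut, and that a set with $z$ boundary edges splits into $O(z^3)$ of them. Combined with separators, this method bounds the number of multinodes of size at most $s$ by roughly $n/\sqrt s$ at best in a planar graph (see Theorem 3). The divisions of Frederickson [11] and of Klein, Mozes and Sommer [16] have the optimal number $O(n/s)$ of pieces, but their pieces need not be well-linked. We obtain both properties together, in nested partitions for all $s$. Korhonen [17] uses balanced hierarchies of well-linked sets for graphs of bounded treewidth.

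For a prescribed set of terminals in a planar graph, cuts between terminals are preserved by the distributions over minors of Englert et al. [9] and by the sparsifiers of Chen and Tan [5]. These do not bound the sizes of multinodes. A single tree can represent all cuts within a factor $O(\log n)$, and this is optimal even for series-parallel graphs [13], so trees cannot give a constant. Finally, if only one bisection is wanted, Fox, Klein and Mozes [10] give a bicriteria approximation scheme for planar graphs, whose ratio we do not improve. It is easy to coarsen so as to respect one known bisection. Our sequence serves all partitions at once.

## 3 Analysis

Collapsing a multinode does little harm if its boundary cannot be divided cheaply from the inside. The task is to keep this property, with the same constant, through an unbounded number of recursive divisions. We show that the constant for a set depends only on how many earlier cuts still touch it, once a few narrow necks have been severed. In a planar graph, shortest paths in the dual supply cuts that keep this number bounded.

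### 3.1 Definitions and Assumptions

Throughout, $G=G_0=(V,E)$ is a connected simple graph with $n$ vertices and positive integer edge weights. For disjoint sets $Y,Z$, let $w(Y,Z)$ be the weight of the edges between them, and let $\partial Y=w(Y,V\setminus Y)$. A vertex set is connected if it induces a connected subgraph.

An ***$\varepsilon$-bisection*** has at most $\lceil n/2\rceil+\varepsilon n$ original vertices on each side. Let $C_i(\varepsilon)$ be the least edge-cut of an $\varepsilon$-bisection of $G_i$, or $\infty$ if there is none. Let $C_0=C_0(0)$, and let $s_i$ be the size of the largest multinode of $G_i$.

Let $\lambda\ge1$. A subset $W$ of $X\subseteq V$ is a ***$\lambda$-lobe*** of $X$ if

$$w(W,V\setminus X)>\lambda\,w(W,X\setminus W).$$

The ***$\lambda$-rank*** of $X$ is the largest number of pairwise disjoint $\lambda$-lobes of $X$. It is at least 1 if $X$ is a nonempty proper subset of $V$. The set $X$ is ***$\lambda$-linked*** if it cannot be partitioned into two $\lambda$-lobes. This is called $(1/\lambda)$-well-linked in [6]. Equivalently,

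$$w(W,V\setminus X)\le\lambda\,w(W,X\setminus W)\quad\text{for all }W\subseteq X\text{ with }w(W,V\setminus X)\le\tfrac12\partial X. \tag{1}$$

Single vertices and $V$ itself are $\lambda$-linked. Since $G$ is connected, every $\lambda$-linked set is connected. We say "linked in $H$" when another connected graph $H$ takes the place of $G$.

We use the standard facts of planar duality. Cuts are dual to subgraphs in which all degrees are even. Cuts with two connected sides are dual to simple cycles. The edges not dual to a spanning tree of the dual form a spanning tree, whose fundamental cuts are dual to the fundamental cycles. We also use two published results.

* **Quotient cuts** [23, 1]. There is an absolute constant $\rho\ge1$ and a polynomial-time algorithm that, in a planar graph with edge weights $w$ and nonnegative vertex weights $b$, finds a partition $(Y,Z)$ minimizing $w(Y,Z)/\min(b(Y),b(Z))$ within a factor $\rho$.
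* **Planar separators** [18]. The $N$ vertices of a planar graph with nonnegative vertex weights can be partitioned into $A,A',S$ so that no edge joins $A$ to $A'$, each of $A,A'$ has at most $2/3$ of the weight, and $|S|\le\sqrt{8N}$.

The following assumption is needed only in Section 3.2.2.

**Assumption 1 (Hereditary Separators)** *There are constants $\alpha$ and $0<\gamma<1$ such that every $X\subseteq V$ with $|X|\ge2$ has a partition $(Y,Z)$ with $|Y|,|Z|\le\frac45|X|$ and $w(Y,Z)\le\alpha|X|^\gamma$.*

### 3.2 Edge-Cut Analysis

We begin with three lemmas that do not depend on planarity. The first is the rounding argument of [6], with a count of the vertices moved.

**Lemma 1 (Rounding)** *Suppose every multinode of $G_i$ is $\lambda$-linked. Given a partition of $G_0$ with edge-cut $C$, each multinode can be assigned to a part that it meets so that the new edge-cut is at most $2\lambda C$, and at most $\lambda C$ if there are two parts. At most $s_iC$ vertices move. If $0<\gamma\le1$ and $\partial Y\ge\kappa|Y|^\gamma$ whenever $|Y|\le s_i$, then at most $2(\lambda+1)Cs_i^{1-\gamma}/\kappa$ vertices move.*

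**Proof.** The partition divides each multinode $X$ into nonempty classes. Keep a class $Y$ that maximizes $w(Y,V\setminus X)$, and move the others to its part. Every moved class satisfies the inequality in (1).

Let $C'$ be the weight of the cut edges inside multinodes. The sum of $w(Y,X\setminus Y)$ over all moved classes is at most $2C'$, and at most $C'$ for two parts. An edge of the new cut joins different multinodes, and either was cut before or has an end in a moved class. So the new edge-cut is at most $C-C'+2\lambda C'$, or $C-C'+\lambda C'$ for two parts.

Each divided multinode is connected and therefore contains a cut edge, so there are at most $C$ of them. Finally, the moved classes satisfy $\sum\partial Y\le2(\lambda+1)C$, and under the last hypothesis $|Y|\le s_i^{1-\gamma}\partial Y/\kappa$. ∎

A set $X$ produced by recursive division comes with a ***chain*** $V=X_0\supseteq X_1\supseteq\dots\supseteq X_t=X$. Write $D_j=X_{j-1}\setminus X_j$. Step $j$ is a ***side*** of $X$ if an edge joins $X$ to $D_j$. It is a ***$\lambda$-linked step*** if $X_j$ is $\lambda$-linked in $G[X_{j-1}]$, a condition that ignores all older cuts. It is a ***$\Lambda$-neck step*** if

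$$w(W,D_j)\le w(W,X_j\setminus W)+\frac1\Lambda\,w(W,V\setminus X_{j-1})\quad\text{for all }W\subseteq X_j. \tag{2}$$

**Lemma 2 (Few Sides)** *Let $\Lambda=2(\lambda+1)^m$. If every step of the chain is a $\lambda$-linked step or a $\Lambda$-neck step, and $X$ has at most $m$ sides, then $X$ has $\Lambda$-rank at most $m$.*

**Proof.** Take $m+1$ disjoint subsets of $X$. For each side $j$, at most one of them is incident with more than half of the weight $w(X_j,D_j)$. So one of them, $W$, has $w(W,D_j)\le\frac12w(X_j,D_j)$ for every side. We show that $W$ is not a $\Lambda$-lobe.

Let $b=w(W,V\setminus X)$ and $u_j=w(W,X_j\setminus W)$. Then $u_0\ge b$ and $u_{j-1}=u_j+w(W,D_j)$. If $j$ is not a side, then $u_{j-1}=u_j$. If it is, then (1) in $G[X_{j-1}]$, or (2), gives $w(W,D_j)\le\lambda u_j+b/\Lambda$. Hence

$$u_{j-1}+b/\Lambda\le(\lambda+1)(u_j+b/\Lambda).$$

It follows that $b\le(\lambda+1)^m(u_t+b/\Lambda)=\Lambda u_t/2+b/2$, that is, $b\le\Lambda u_t$. ∎

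The length of the chain plays no part in this bound. A set of small rank may still be shaped like a dumbbell, and the next lemma severs its necks. It improves a cut by a minimum cut computation, as in [2]. For conductance, the passage from few disjoint sparse sets to few expanding parts is studied in [21].

**Lemma 3 (Neck Cutting)** *Let $r\ge1$. A nonempty set $X$ of $\Lambda$-rank at most $r$ can be partitioned into at most $r$ sets, each $\rho7^r\Lambda$-linked and each reached from $X$ by $\Lambda$-neck steps. For planar $G$ this takes polynomial time.*

**Proof.** We use induction on $r$, for all $\Lambda$ together. Let $b(W)=w(W,V\setminus X)$. Either $X$ is $2\rho\Lambda$-linked, and we are done, or it has a partition $(Y_0,Z_0)$ into two $2\Lambda$-lobes. The latter is impossible if $r=1$. In a planar graph, the quotient cut algorithm finds such a partition or certifies the first case. (If $X$ is disconnected, take a component for $Y_0$.)

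By one minimum cut computation, find a partition $(Y,Z)$ of $X$ that minimizes

$$2\Lambda\,w(Y,Z)+b(Y\triangle Y_0).$$

Comparison with $Y_0$ gives

$$b(Y)\ge b(Y_0)-b(Y\triangle Y_0)>2\Lambda w(Y_0,Z_0)-b(Y\triangle Y_0)\ge2\Lambda w(Y,Z),$$

so $Y$ is nonempty. For $W\subseteq Y$ put $u=w(W,Y\setminus W)$. Comparison with $Y\setminus W$ gives

$$w(W,Z)\le u+\frac{b(W)}{2\Lambda}. \tag{3}$$

Thus the step from $X$ to $Y$ is a $\Lambda$-neck step.

Suppose $W$ is not a $\Lambda$-lobe of $X$. Then $b(W)\le\Lambda(u+w(W,Z))\le2\Lambda u+b(W)/2$. So $b(W)\le4\Lambda u$, and (3) gives $w(W,Z)\le3u$. Therefore $w(W,V\setminus Y)\le7\Lambda u$. This shows that every $7\Lambda$-lobe of $Y$ is a $\Lambda$-lobe of $X$.

The same statements hold for $Z$ by symmetry. The $7\Lambda$-ranks of $Y$ and $Z$ are therefore positive and sum to at most $r$. Apply the induction hypothesis to both, noting that a $7\Lambda$-neck step is a $\Lambda$-neck step. ∎

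#### 3.2.1 2D Finite Element Meshes

We treat all planar graphs, and so all meshes of plane domains. The first lemma supplies linked steps. It starts from a fundamental cycle of a shortest-path tree, as in [18], and shortcuts the cycle where its two branches first come close. An ***outer vertex*** is a vertex on the unbounded face.

**Lemma 4 (Linked Cut)** *Let $H$ be a connected plane graph with at least two vertices and maximum degree at most 3. Place $M$ marks on its outer vertices, at most three on each. In polynomial time we can partition its vertices into two sets that are 5-linked in $H$, each containing an outer vertex and at most $2M/3+1$ marks.*

**Proof.** Regard the dual $H^*$ as a metric space with distance $d$, in which each edge is a segment whose length is its weight. Let $o$ be the dual vertex of the unbounded face. Take a shortest-path tree of $H^*$ rooted at $o$, and let $T$ be the complementary spanning tree of $H$.

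*A balanced cycle.* Let $T'$ be the smallest subtree of $T$ that contains all outer vertices. It has at least one edge. Choose $v\in T'$ so that each component of $T'-v$ has at most $M/2$ marks. Some component has at least $(M-3)/3$ marks. Let $e$ join it to $v$. Both sides of $T-e$ contain an outer vertex and at most $2M/3+1$ marks.

This cut contains an edge of the unbounded face, so its dual cycle passes through $o$. The cycle consists of $e^*$ and two tree paths from $o$. If its length is $2\ell$, the point opposite $o$ lies on $e^*$, and the two halves of the cycle are shortest paths $P_1,P_2:[0,\ell]\to H^*$ from $o$ to that point, parametrized by length.

*The shortcut.* Consider the pairs $(x,y)\ne(0,0)$ in $[0,\ell]^2$ with

$$d(P_1(x),P_2(y))\le(x+y)/3.$$

The pair $(\ell,\ell)$ is one. Near $(0,0)$ the distance equals $x+y$, so these pairs form a compact set. Choose one with $x+y$ least. Both $x$ and $y$ are positive, because the distance is at least $|x-y|$. The choice takes polynomial time, since on each pair of edges the distance is piecewise linear with a bounded number of pieces.

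Let $Q$ be a shortest path from $P_1(x)$ to $P_2(y)$, of length $z\le(x+y)/3$. Let $\Gamma$ be the closed curve formed by $P_1[0,x]$, $Q$ and $P_2[0,y]$. We claim that any two positions on $\Gamma$, at distance $\delta$ in $H^*$, are within $5\delta$ of each other along $\Gamma$.

This is clear for two positions on the same shortest path. For $P_1(x')$ and $P_2(y')$ with $0<x'+y'<x+y$, minimality gives $x'+y'<3\delta$. By symmetry, it remains to consider $P_1(x-u)$ and $Q(t)$. Minimality gives $d(P_1(x-u),P_2(y))\ge z-u/3$, and so $\delta\ge t-u/3$. As $P_1$ is a shortest path, also $\delta\ge u-t$. Hence

$$5\delta\ge3(t-u/3)+2(u-t)=t+u,$$

which proves the claim.

In particular $\Gamma$ does not meet itself. It is a simple cycle of $H^*$, dual to a partition $(A,A')$ of $H$. It uses the same edges at $o$ as the first cycle. A walk around the unbounded face therefore changes sides at the same edges in both cuts, and the outer vertices and marks are divided as before.

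*Linkedness.* Let $(Y,Z)$ be a partition of $A$. The edges leaving $Y$ form a cut. So the dual of the $Y$–$Z$ edges and the dual of the $Y$–$A'$ edges have the same set $O$ of vertices of odd degree, and $O$ lies on $\Gamma$. The former contains edge-disjoint paths that pair up $O$.

Replace each of these paths by the shorter arc of $\Gamma$ between its ends, and add the arcs modulo 2. The result is a set of edges of $\Gamma$, of weight at most $5w(Y,Z)$, whose odd vertices are exactly $O$. A cycle has only two such sets. Here they are the duals of the $Y$–$A'$ edges and of the $Z$–$A'$ edges. Thus $\min(w(Y,A'),w(Z,A'))\le5w(Y,Z)$. The same argument applies to $A'$. ∎

Lemma 4 balances only marks on the unbounded face, since the shortcut may move most inner vertices across the cut. This is enough to control the number of sides.

Let $X$ be a connected set in a plane graph, and let $\mathcal D$ be a partition of $V\setminus X$ into connected sets. Let $\nu(X)$ count the members of $\mathcal D$ adjacent to $X$. Let $h(X)$ count the ***holes*** of $X$, which are the faces of $G[X]$ that contain vertices of $V\setminus X$. When we divide $X$ into connected parts and pass to one of them, we add the other parts to $\mathcal D$. In all our chains each $D_j$ is a union of members of $\mathcal D$, so $X$ has at most $\nu(X)$ sides.

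**Lemma 5 (Marked Edges)** *We can find sets $F,F'$ of edges leaving $X$, with $|F|\le2\nu(X)$ and $|F'|=h(X)$, that have the following property. If $X$ is divided into at most $q$ connected parts, and a part $Y$ is incident with $f$ edges of $F$ and $f'$ edges of $F'$, then*

$$\nu(Y)\le f+2q\,h(X)+q,\qquad h(Y)\le f'+q.$$

**Proof.** On the sphere each hole is an open disk. List the edges that leave $X$ into a given hole in their order around it. Give each edge an outer label, the member of $\mathcal D$ that it enters, and an inner label, the part of $X$ that it leaves.

Neither sequence of labels has a subsequence $abab$ with $a\ne b$. For outer labels, this would give two disjoint arcs in the disk with interlacing ends. For inner labels, we could draw two arcs in the disk that cross once and close them inside the two parts. This would give two closed curves on the sphere that cross exactly once. A sequence on $k$ symbols without $abab$ has at most $2k-1$ maximal runs of equal symbols [7].

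Let $F$ consist of the first edge of each run of outer labels. Each member of $\mathcal D$ lies in one hole, so $|F|\le2\nu(X)$. If $Y$ is incident with an edge of a run but not with its first edge, then the inner label changes within that run. There are fewer than $2q$ such changes in each hole. Counting also the other parts of $X$ gives the first bound.

Let $F'$ contain one edge into each hole. Fewer than $q$ holes of $Y$ contain another part of $X$. Any other hole of $Y$ is a hole of $X$ whose boundary vertices all lie in $Y$, so its edge in $F'$ is incident with $Y$. ∎

We can now balance an arbitrary weight. We follow the heavy side through as many cuts as necessary, and then reunite everything that was cut away.

**Lemma 6 (Halving)** *There is an absolute constant $K_1$ with the following property. Let $G$ be a connected plane graph of maximum degree at most 3, with nonnegative vertex weights $\mu$ of positive total. In polynomial time we can partition $V$ into at most 1700 sets that are $K_1$-linked, each a single vertex or of weight at most $\mu(V)/2$.*

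**Proof.** We maintain a connected set $X$, initially $V$, such that $\mu(X)>\mu(V)/2$, $\nu(X)\le100$, and $V\setminus X$ lies in the unbounded face of $G[X]$. In particular $h(X)\le1$.

Mark the end in $X$ of each edge of the set $F$ from Lemma 5. This puts at most 200 marks on outer vertices of $G[X]$, at most three on each. Apply Lemma 4 recursively to depth four, leaving single vertices undivided. The marks stay on outer vertices. In each division $(A,A')$, the set $A'$ is connected and contains an outer vertex, so it lies in the unbounded face of $G[A]$, and vice versa. The condition on the unbounded face is therefore preserved.

We obtain at most 16 parts, each with at most $(2/3)^4\cdot200+3<43$ marks. By Lemma 5, each has $\nu\le43+32+16\le100$. If a part with more than one vertex has weight above $\mu(V)/2$, it becomes the new, strictly smaller, $X$. Otherwise we stop.

At this point, the last parts and $V\setminus X$ form at most 17 sets, each a single vertex or of weight at most $\mu(V)/2$. Put $\Lambda_1=2\cdot6^{100}$. By Lemma 2, each of the last parts has $\Lambda_1$-rank at most 100.

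The same is true of $R=V\setminus X$. Indeed, $R$ is the disjoint union of the sets $D_j$ in the chain of $X$, and each $D_j$ is 5-linked in $G[X_{j-1}]$. Among 101 disjoint subsets of $R$, some $W$ has $w(W\cap D_j,X_j)\le\frac12w(D_j,X_j)$ for every side $j$ of $X$. Summing (1) over these sides gives

$$w(W,X)\le\sum_jw(W\cap D_j,X_j)\le5\sum_jw(W\cap D_j,D_j\setminus W)\le5\,w(W,R\setminus W).$$

So $W$ is not a $\Lambda_1$-lobe of $R$.

Finally, apply Lemma 3 to each nonempty set among the 17, and take $K_1=\rho7^{100}\Lambda_1$. ∎

Next we apply Lemma 6 recursively, balancing vertices, sides and holes together. Balancing several quantities in this way is familiar from the construction of planar divisions [11, 16].

**Lemma 7 (Guide Tree)** *There are absolute constants $K_2$ and $B\ge2$ with the following property. For a connected plane graph of maximum degree at most 3, we can compute in polynomial time a rooted tree of $K_2$-linked sets whose root is $V$ and whose leaves are the single vertices. Each other node $X$ is partitioned by at most $B$ children, each a single vertex or of size at most $|X|/4$.*

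**Proof.** Let $q=1700^4$ and $\chi(X)=\nu(X)+8q\,h(X)$. We first define a *round* on a connected set $X$. Take $F,F'$ from Lemma 5. Spread one unit of weight evenly over the vertices of $X$, one over the edges of $F$, and one over the edges of $F'$, omitting an empty set. Move the weight of each edge to its end in $X$. Then apply Lemma 6 recursively to depth four, each time within the induced subgraph.

A round consists of $K_1$-linked steps and yields at most $q$ connected parts. A part $Y$ with more than one vertex has weight at most $3/16<1/4$. So $|Y|\le|X|/4$, $f\le\nu(X)/2$ and $f'\le h(X)/4$. Lemma 5 gives

$$\chi(Y)\le\frac{\nu(X)}2+2q\,h(X)+q+8q\left(\frac{h(X)}4+q\right)\le\frac{\chi(X)}2+9q^2. \tag{4}$$

A single vertex also satisfies the final bound, since it has $\chi\le3+8q$.

Fix the constants

$$m=20q^2,\quad M=(2+8q)m,\quad t=\lceil\log_2M\rceil,\quad\Lambda=2(K_1+1)^m,\quad K_2=\rho7^m\Lambda.$$

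We maintain that every node of the tree has $\chi\le M$, and has a chain made of $K_1$-linked steps and $\Lambda$-neck steps. This holds for the root.

To divide a node, apply rounds recursively to depth $t$. By (4), every resulting set has $\chi\le M/2^t+18q^2\le m$, and hence at most $m$ sides. By Lemma 2 its $\Lambda$-rank in $G$ is at most $m$. Lemma 3 divides it by $\Lambda$-neck steps into at most $m$ sets that are $K_2$-linked in $G$, and therefore connected. These sets are the children.

The last division increases each of $\nu$ and $h$ by at most $m$. So the children have $\chi\le m+(1+8q)m=M$, as required. There are at most $B=mq^t$ of them. The tree has fewer than $2n$ nodes, and each takes polynomial time. ∎

It remains to assemble each node from its children by contracting edges. Choosing the heaviest edge keeps the intermediate sets linked.

**Lemma 8 (Heavy Edge)** *Let a $K_2$-linked set $X$ be partitioned into at least two and at most $B$ nonempty sets, each $\lambda$-linked. Let $U_1,U_2$ be two of them for which $\omega=w(U_1,U_2)$ is largest. Then $\omega>0$, and $U=U_1\cup U_2$ is $\theta\lambda$-linked, where $\theta=1+(K_2+1)B$.*

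**Proof.** As $X$ is connected, $\omega>0$. We may assume $w(U_1,V\setminus X)\le\frac12\partial X$. Since $w(U_1,X\setminus U_1)\le B\omega$, inequality (1) gives $\partial U_1\le(K_2+1)B\omega$.

Let $(Y,Z)$ be a partition of $U$, and write $Y_k=Y\cap U_k$ and $Z_k=Z\cap U_k$. Name the sides so that $w(Y_2,V\setminus U_2)\le\lambda w(Y_2,Z_2)$. If also $w(Y_1,V\setminus U_1)\le\lambda w(Y_1,Z_1)$, then $w(Y,V\setminus U)\le\lambda w(Y,Z)$.

Otherwise $w(Z_1,V\setminus U_1)\le\lambda w(Y_1,Z_1)$. Every edge from $U_1$ to $U_2$ has an end in $Z_1$, has an end in $Y_2$, or joins $Y_1$ to $Z_2$. So $\omega\le\lambda w(Y,Z)$, and

$$w(Y,V\setminus U)\le\partial U_1+\lambda w(Y_2,Z_2)\le\theta\lambda\,w(Y,Z).\qquad∎$$

**Theorem 1 (Level-Independent Loss)** *There are absolute constants $K,c$ and a deterministic polynomial-time algorithm with the following property. Given a connected planar graph $G_0$ with $n\ge2$ vertices, maximum degree $\Delta$ and positive integer edge weights, it computes graphs $G_1,\dots,G_L$, each obtained by contracting a matching of the previous one, with $|V_L|=1$. For every $i$:*

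*(a) $|V_i|\le c\,n\,2^{-i/(c\Delta)}$ and $s_i\le c\,\Delta n/|V_i|$.*

*(b) Every multinode of $G_i$ is $K$-linked.*

*(c) Every partition of $G_0$, into any number of parts, can be turned into a partition of $G_i$ with at most $2K$ times its edge-cut, by assigning each multinode to a part that it meets.*

*(d) For every $\varepsilon>0$, if $|V_i|\ge c\,\Delta C_0/\varepsilon$, then $C_i(\varepsilon)\le K\,C_0$.*

**Proof.** Parts (c) and (d) follow from (a), (b) and Lemma 1. In (d), at most $s_iC_0\le\varepsilon n$ vertices move. We prove (a) and (b) with $K=K_2\theta^B$ and $c=48B$.

*Maximum degree three.* Take the tree of Lemma 7. For $0\le j\le J=\lceil\log_4n\rceil$, let $\mathcal P_j$ be the partition into the maximal nodes with at most $4^j$ vertices. The nodes with size in $(4^k,4^{k+1}]$ are pairwise disjoint. So at most $\frac43n/4^j$ nodes have more than $4^j$ vertices. For $j<J$, each member of $\mathcal P_j$ is a child of such a node, while $\mathcal P_J=\{V\}$. In both cases

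$$|\mathcal P_j|\le2Bn/4^j. \tag{5}$$

A member of $\mathcal P_{j+1}$ either belongs to $\mathcal P_j$ or has all its children in $\mathcal P_j$. We pass from $\mathcal P_j$ to $\mathcal P_{j+1}$ in $B$ steps. Each step contracts the heaviest coarse edge inside every member of $\mathcal P_{j+1}$ that is not yet a multinode. These edges form a matching, possibly empty. By Lemma 8, all sets that arise are $K$-linked. At the end of the $B$ steps they are nodes of the tree, and so are again $K_2$-linked.

*Arbitrary degree.* Replace each vertex $v$ by a path $P_v$ on $\deg v$ vertices, and attach the edges of $v$ to them, one each, in their planar order. Give the path edges an integer weight $\Omega>K\,w(E)$, where $w(E)$ is the total original weight. The new graph $G'$ is planar, has maximum degree at most 3, and has fewer than $6n$ vertices. Apply the construction above to $G'$.

Say that a set $U$ *splits* $v$ if it contains some but not all of $P_v$. Then an edge of weight $\Omega$ leaves $U$ from $U\cap P_v$. A $K$-linked set splits at most one vertex. For if it split $v$ and another vertex, both $U\cap P_v$ and $U\setminus P_v$ would be $K$-lobes.

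Given a partition of $G'$ into $K$-linked sets, unite for each $v$ the at most $\Delta$ sets that split it. All resulting sets consist of whole paths, so they define a partition of $G_0$. We take its members as the multinodes.

These multinodes are $K$-linked. This is immediate for a set that splits no vertex. Let $X$ be the union formed for $v$, and let $(Y,Z)$ be a partition of $X$ into whole paths, with $P_v\subseteq Z$. For each constituent $U$ of $X$, the set $Z\cap U$ is a $K$-lobe of $U$, by the choice of $\Omega$. Hence $Y\cap U$ is not. Summing over the constituents gives $w(Y,V\setminus X)\le K\,w(Y,Z)$.

Now consider a contraction of $U_1$ with $U_2$ in $G'$. There are three cases.

* If neither set splits a vertex, two adjacent multinodes merge.
* If only $U_1$ splits a vertex $v$, the multinode of $v$ absorbs the adjacent multinode $U_2$.
* If both split a vertex, it is the same vertex, because their union is $K$-linked. The multinodes do not change.

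In one matching of $G'$, the multinode of $v$ absorbs at most $\Delta$ others, and each of these takes part in no other contraction. So that matching can be carried out by $\Delta$ matchings of the coarse graphs of $G_0$. Every intermediate partition comes from a partition of $G'$ into $K$-linked sets. This proves (b).

For level $i$, let $j=\lfloor i/(B\Delta)\rfloor$. By (5), $|V_i|\le12Bn/4^j$, and by construction $s_i\le\Delta4^{j+1}$. These imply (a). Discarding the empty matchings preserves both inequalities. ∎

Theorem 1 gives the same factor after any number of levels. For a mesh with bounded degree and unit weights we have $C_0=O(\sqrt n)$ [18], so part (d) covers all levels down to $O(\sqrt n/\varepsilon)$ vertices.

With an isoperimetric inequality we can go further. Suppose, as in a square grid, that $C_0\le\alpha\sqrt n$ and that $\partial Y\ge\kappa\sqrt{|Y|}$ for $|Y|\le n/2$. By the last bound of Lemma 1 and part (a), $C_i(\varepsilon)\le KC_0$ as soon as

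$$|V_i|\ge c\,\Delta\max\left\{2,\ \left(\frac{2(K+1)\alpha}{\kappa\varepsilon}\right)^2\right\}.$$

This threshold does not depend on $n$. For general planar graphs, however, the range in part (d) is optimal up to a constant factor, for fixed $\Delta\ge4$ and fixed $\varepsilon\le1/6$.

**Theorem 2 (Limit of Edge Contraction)** *For all positive integers $k$ and $R$, there is a planar graph with unit weights, maximum degree 4 and $C_0=k$, such that every coarse graph $G_i$ obtained from it by contracting edges, with $|V_i|\le C_0/2$, has $C_i(1/6)>R\,C_0$.*

**Proof.** Let $N$ be a sufficiently large multiple of $k$. Take an $N\times N$ grid. Attach $k$ pendant paths, of $N^2/k$ vertices each, to vertices of its first row spaced $N/k$ apart. Then $n=2N^2$, and cutting off the paths is a bisection with edge-cut $k$.

Consider a cut of at most $Rk$ edges, and let $S$ be a side that contains at most half of the grid. Any $x\le N^2/2$ grid vertices have at least $\sqrt x$ edges to the rest of the grid. So $S$ has at most $(Rk)^2$ grid vertices. For $N/k>(Rk)^2$, a connected subset of $S$ therefore meets at most one pendant path. If $S$ is a union of $j$ connected sets, then

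$$|S|\le(Rk)^2+jN^2/k.$$

A side of a cut with fewer than $k$ edges has at most $k-1$ components, and then $|S|<N^2$. Thus $C_0=k$. If $S$ is a union of at most $k/2$ multinodes, then $|S|\le(Rk)^2+N^2/2<n/3$, so the cut is not a $1/6$-bisection. ∎

#### 3.2.2 3D Finite Element Meshes

Lemmas 4 and 5 depend on planarity, and we have not extended Theorem 1 to three dimensions. However, well-shaped 3D meshes with bounded degree and unit weights satisfy Assumption 1 with $\gamma=2/3$, because the separator theorem of [20] applies to each induced subgraph. Interleaving separators with the well-linked decomposition of [6] then gives the following weaker statement.

**Theorem 3 (Graphs with Small Separators)** *Let $G_0$ satisfy Assumption 1. Let $1<p<1/\gamma$ and $\lambda=1/(2^{1-1/p}-1)$. There is a sequence of contractions of matchings such that, for every $1\le s\le n$, some level consists of $O(n/s^{1-p\gamma})$ multinodes, each $\lambda$-linked and of size at most $s$. The implied constant depends only on $\alpha,\gamma,p$. At this level $C_i(\varepsilon)\le\lambda C_0$, provided $s\le\varepsilon n/C_0$.*

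**Proof.** Let $t_j=(4/5)^jn$ and $\mathcal Q_0=\{V\}$. As long as $t_j\ge1$, form $\mathcal Q_j$ from $\mathcal Q_{j-1}$ in two stages. First divide each set with more than $t_j$ vertices by Assumption 1. Then, while some set is not $\lambda$-linked, divide it into two $\lambda$-lobes. The members of $\mathcal Q_j$ are $\lambda$-linked and have at most $t_j$ vertices. End the sequence with the partition into single vertices.

Let $\|\mathcal Q\|=\big(\sum_{X\in\mathcal Q}(\partial X)^p\big)^{1/p}$. Distributing an old boundary between two sets does not increase this norm. The first stage divides at most $n/t_j$ sets. By Minkowski's inequality, it increases the norm by at most $(2n/t_j)^{1/p}\alpha t_{j-1}^\gamma$.

In the second stage, suppose the two lobes inherit boundaries $a\le b$ and are joined by weight $u<a/\lambda$. Then

$$(a+u)^p+(b+u)^p\le(a+b)^p.$$

For $b=a$ this follows from the choice of $\lambda$, and the right side grows at least as fast in $b$ because $u\le a$. So the second stage does not increase the norm.

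Since $\gamma<1/p$, summing the geometric series gives $\|\mathcal Q_j\|^p=O(n\,t_j^{p\gamma-1})$. Every nonempty proper subset has boundary at least 1, so $|\mathcal Q_j|=O(n\,t_j^{p\gamma-1})$. For a given $s$, use the first $j$ with $t_j\le s$, or the single vertices if that $t_j$ is below 1. The partitions are nested and their sets are connected, so they all occur in one sequence of contractions of matchings. Lemma 1 gives the last claim. ∎

For 3D meshes, $p=4/3$ gives $\lambda<6$ with $O(n/s^{1/9})$ multinodes. The loss is thus bounded where the estimate of [15] grows as $1.15^i$. But the number of multinodes is far from $n/s$, and the theorem bounds neither the number of levels nor the running time.

### 3.3 Vertex Separator Analysis

Karypis and Kumar project a separator of $\alpha\sqrt{|V_i|}$ multinodes to $G_0$ and drop its unnecessary vertices. Under their assumptions, $\alpha\,1.06^i\sqrt n$ vertices remain [15, Lemma 3]. In our coarse graphs it is enough to drop the vertices interior to each multinode, because linked sets have short boundaries.

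**Lemma 9 (Short Boundary)** *In a planar graph with unit weights and maximum degree $\Delta$, every $K$-linked set $X$ has $\partial X\le9K\Delta\sqrt{|X|}$.*

**Proof.** Give each $v\in X$ the weight $b(v)=w(\{v\},V\setminus X)$. Take a planar separator $(A,A',S)$ of $G[X]$ with $b(A)\ge b(A')$, and put $\sigma=\Delta\sqrt{8|X|}$. Then $b(S)\le\sigma$ and $w(A,X\setminus A)\le\sigma$. Also $b(A)\ge(\partial X-\sigma)/2$ and $b(X\setminus A)\ge\partial X/3$. One of these two weights is at most $K\sigma$, so $\partial X\le3K\sigma$. ∎

Call a vertex separator ***balanced*** if each remaining component contains at most $2n/3$ original vertices.

**Theorem 4 (Projected Separator)** *Let $G_0$ in Theorem 1 have unit weights, and let $|V_i|\ge2c\Delta$. The projection of any balanced separator $S_i$ of $G_i$ with $|S_i|\le\alpha\sqrt{|V_i|}$ contains a balanced separator of $G_0$ with at most*

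$$9K\sqrt c\;\alpha\,\Delta^{3/2}\sqrt n$$

*vertices. Moreover, $C_i(1/6)=O(\Delta^{3/2}\sqrt n)$.*

**Proof.** By Lemma 9 and Theorem 1(a),

$$\sum_{X\in S_i}\partial X\le\alpha\sqrt{|V_i|}\cdot9K\Delta\sqrt{c\Delta n/|V_i|}=9K\sqrt c\;\alpha\,\Delta^{3/2}\sqrt n.$$

From each $X\in S_i$, keep only the vertices that have a neighbor outside $X$. Their total number is at most this sum. After they are removed, each component of $G_0$ lies inside one multinode of $S_i$, or inside the projection of one component of $G_i-S_i$. Since $s_i\le n/2$, this separator is balanced.

For the last claim, the planar separator theorem supplies such an $S_i$ with $\alpha=\sqrt8$. Deleting the edges of $G_i$ incident with $S_i$ leaves pieces of at most $2n/3$ original vertices. If some piece has at least $n/3$, take it as one side. Otherwise add pieces to one side until it first reaches $n/3$. In both cases we obtain a $1/6$-bisection that cuts only deleted edges. ∎

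Thus, for bounded degree and unit weights, the worst-case bound $O(\sqrt n)$ survives down to a coarse graph of constant size. This includes the levels at which Theorem 2 rules out a comparison with $C_0$.

## 4 Concluding Remarks

For planar graphs, the exponential growth in the estimates of [15] is not forced by coarsening with matchings. One sequence of matchings approximates all partitions at all levels within a constant factor. The reason is that each set in the guide tree is touched by boundedly many earlier cuts, however deep it lies.

Three questions remain. The first is whether $K$ and $c$ can be made small, since our proof passes through several exponentials. The second is whether a comparable guarantee can be had from a local rule that runs in nearly linear time. The third is whether well-shaped meshes of simple 3D domains have nested partitions into $O(n/s)$ linked sets of size at most $s$. This would close the gap between Theorems 1 and 3.
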